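# Zero Algebraic Entropy of Long-Horizon Optimal Policies in Polynomial Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For polynomial dynamics with a Gaussian policy and polynomial feedback, the expected return can be evaluated exactly. We ask which policy this exact objective selects as the horizon $T$ grows. The answer is governed by the *algebraic entropy* of the closed loop, the exponential growth rate of the degrees of its iterates. In every dimension and at every parameter value, $T^{-1}\log\log(e+\text{cost})$ converges to this entropy. Consequently, if some policy has finite infinite-horizon cost, every limit of optimal policies has entropy zero. For controllable single-input systems with a matched nonlinearity, this forces exact feedback linearization. On the cubic benchmark of Han and Yang, where the Hamilton–Jacobi–Bellman coefficient is $-1/2$, the optimal coefficient is $1+O(3^{-T})$. REINFORCE reports a gradient bounded away from zero at this optimum, even with doubly exponential batches.

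## 1. Introduction

Policy-gradient methods are easiest to study when the true objective is computable. Han and Yang (2026) showed that it is computable for polynomial systems, where the return and the noise-to-signal ratio (NSR) of REINFORCE reduce to Gaussian moments. They used this to follow the NSR as training approaches the optimal policy, at horizons $T=3$ and $T=6$.

We ask what that optimal policy becomes at longer horizons. One might expect an approximation of the Hamilton–Jacobi–Bellman (HJB) feedback. We show that it is driven onto the set of policies whose closed-loop iterates have subexponential degree, however expensive the required cancellations are.

**Problem setup.** Let $s_t\in\mathbb R^n$ and $a_t\in\mathbb R^m$ satisfy

$$
s_{t+1}=P(s_t,a_t),\qquad a_t=\Phi(s_t)^\top\theta+\varepsilon_t,\qquad \varepsilon_t=\sigma\odot\xi_t .
$$

Here $P$ and $\Phi$ are polynomial, and $\theta\mapsto\Phi^\top\theta$ is injective. The variables $s_0\sim\mathcal N(0,\Sigma_0)$, with $\Sigma_0\succ0$, and $\xi_t\sim\mathcal N(0,I_m)$ are independent. A policy is a pair $\pi=(\theta,\sigma)$ with $\sigma\in[0,\infty)^m$, so deterministic policies are included.

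The stage cost $c=-r$ is a nonnegative polynomial with

$$
c(s,a)\ge c_0(\|s\|^2+\|a\|^2)-c_1,\qquad c_0>0. \tag{1}
$$

For $\gamma\in(0,1]$, write

$$
C_T(\pi)=-J(\pi)=\sum_{t<T}\gamma^t\,\mathbb E\,c(s_{t+1},a_t),\qquad C_\infty=\sup_T C_T .
$$

**Algebraic entropy.** The state $s_t$ is a polynomial in $(s_0,\xi_0,\dots,\xi_{t-1})$. Let $d_t$ be the larger of $1$ and its degree in $s_0$. Since $d_{t+t'}\le d_td_{t'}$, the *dynamical degree*

$$
\lambda(\pi)=\lim_t d_t^{1/t}=\inf_t d_t^{1/t}
$$

exists. Its logarithm is the algebraic entropy of Bellon and Viallet (1999), which is unrelated to the entropy of the action distribution.

**Contributions.**

- (Theorem 3) **The optimum of the cubic benchmark.** We locate its cubic coefficient and show that sampled gradients fail to recognize the optimum.
- (Theorem 5) **An exact growth law for every closed loop.** We prove $(\log(e+C_T))^{1/T}\to\lambda$, with no genericity, invertibility or dimension assumption.
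- (Theorem 6) **Zero entropy of optimal policies.** Whenever finite infinite-horizon cost is attainable, all limits of optimal policies have $\lambda=1$.
- (Theorem 7) **Forced feedback linearization.** For controllable single-input systems of any order with a matched nonlinearity, $\lambda=1$ holds only for affine closed loops.

Moment blow-up for scalar superlinear recursions is well known (Hutzenthaler, Jentzen and Kloeden, 2011). In higher dimension, leading terms can cancel under iteration. Optimization seeks out these cancellations, so the main work is to obtain a law that holds at every parameter.

**Paper organization.** Section 2 treats the cubic system, Section 3 general systems, and Section 4 single-input systems. Related work and proofs are in the appendix.

## 2. Cubic System, Cubic Feedback

We begin with a standard compactness fact, valid in the general setup.

**Lemma 1 (Limits of optimal policies).** Let $\Pi$ be a closed set of policies containing one with $C_\infty<\infty$. Then $C_T$ has a minimizer $\pi_T$ on $\Pi$. The sequences $\pi_T$ and $C_T(\pi_T)$ are bounded, and every limit point of $\pi_T$ minimizes $C_\infty$ on $\Pi$.

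The cubic benchmark of Han and Yang is

$$
s_{t+1}=s_t+h(-s_t^3+a_t),\qquad a_t=\theta_1s_t+\theta_2s_t^3+\varepsilon_t,\qquad c=1.25s^6+a^2,
$$

with $h=0.05$ and $\Sigma_0=0.1$. Its continuous-time HJB feedback is $\theta=(0,-1/2)$.

**Lemma 2 (Leading-coefficient bound).** With $D=3^{T+1}$,

$$
C_T\ge1.25\,\gamma^{T-1}\,|h(\theta_2-1)|^{D-3}\,D!\,\Sigma_0^D .
$$

**Example.** Take $T=5$, $\gamma=1$ and $\sigma=0$. By Lemma 2, the HJB feedback costs at least $(729\cdot0.0075/e)^{729}>10^{220}$. The policy $\theta=(0,1)$ costs less than $0.17$. Yet the HJB trajectory stays bounded whenever $|s_0|\le5$, which fails with probability below $10^{-53}$.

**Theorem 3 (Optimum and sampled gradient).** Fix $\gamma\in(0,1)$ and $\sigma\in(0,1]$, and let $\theta^{(T)}$ minimize $C_T$ over $\mathbb R^2$. Let

$$
\widehat G=R(\tau)\sum_{t<T}s_t^3\varepsilon_t/\sigma^2
$$

be the REINFORCE estimator of $\partial J/\partial\theta_2$ at $\theta^{(T)}$, where $R(\tau)$ is the discounted return. There is $\kappa>0$ such that the following hold as $T\to\infty$.

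**(i) Location.** The optimal cost stays bounded, and $|\theta_2^{(T)}-1|\le(200e+o(1))\,3^{-T-1}$.

**(ii) Variance.** $\mathbb E\widehat G=0$, and $\operatorname{Var}\widehat G\ge\exp(\kappa3^T)$ for large $T$.

**(iii) Sampled gradient.** If $T^3\le N\le\exp(\kappa3^T)$, the mean of $N$ independent copies of $\widehat G$ is at most $-\kappa$ with probability tending to one.

**Analysis.** The optimal policy spends control effort to remove the plant's own damping. Typical rollouts register that expense and push $\theta_2$ down. The opposing part of the gradient comes from rollouts that are essentially never sampled. The variance therefore blows up at the optimum with $\sigma$ fixed, through a mechanism different from the small-covariance one studied by Han and Yang.

## 3. General Systems, Zero-Entropy Feedback

In several dimensions there is no formula for the leading coefficient of $s_t$. We replace it by an inequality linking three times. For a complex vector $x$, write $\langle x\rangle=\max(1,\|x\|_\infty)$.

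**Lemma 4 (Three-term inequality).** Suppose $\lambda>1$. For all but finitely many $\mu>1$, the following holds for all sufficiently large $L$. Put $\alpha=\mu^L$ and $\bar\xi=(\xi_0,\dots,\xi_{3L-1})$. There are $\beta>0$ and a polynomial $Q$ such that $Q(s_L,\bar\xi)$ is not identically zero in $(s_0,\bar\xi)$, and

$$
\log\langle s_{3L}\rangle-2\alpha\log\langle s_{2L}\rangle+\alpha^2\log\langle s_L\rangle
\ \ge\ \beta\log|Q(s_L,\bar\xi)|-K(\bar\xi) \tag{2}
$$

for all $s_0\in\mathbb C^n$ and all real $\bar\xi$, where $K(\bar\xi)<\infty$.

Up to the error on the right, (2) says that $\log\langle s_{t+L}\rangle-\alpha\log\langle s_t\rangle$ grows by a factor $\alpha$ every $L$ steps. The error is unbounded, because trajectories may approach $\{Q=0\}$. Controlling it gives the growth law.

**Theorem 5 (Growth of the exact cost).** For every polynomial system and every policy $\pi$,

$$
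\lim_{T\to\infty}\frac1T\log\log\bigl(e+C_T(\pi)\bigr)=\log\lambda(\pi).
$$

**Theorem 6 (Zero entropy of optimal policies).** Let $\Pi$ be a nonempty closed set of policies.

**(i)** If some policy in $\Pi$ has finite infinite-horizon cost, every limit point of the optimal policies $\pi_T$ satisfies $\lambda=1$ and minimizes $C_\infty$ on $\Pi$.

**(ii)** If no policy in $\Pi$ has $\lambda=1$, then $\min_\Pi C_T\to\infty$ for every discount factor.

**Analysis.** The constraint $\lambda=1$ does not involve the reward, the discount or $\Sigma_0$. These only choose among the zero-entropy policies. The constraint also persists at $\sigma=0$, since the Gaussian initial state alone imposes it.

**Example.** Zero entropy cannot be replaced by linearity in general. Consider the plant $(x,y)\mapsto(a_1,x^2+a_2)$ with $c=\|s\|^2+\|a\|^2$ and $\sigma=0$. The feedback $a=(0,-x^2/2)$ uniquely minimizes the first stage cost and incurs no later cost, so it is optimal at every horizon. Its closed loop $(x,y)\mapsto(0,x^2/2)$ is nonlinear and has $\lambda=1$.

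## 4. Single-Input Systems, Linearizing Feedback

Now let $m=1$ and

$$
s_{t+1}=As_t+B\bigl(\varphi(s_t)+a_t\bigr), \tag{3}
$$

with $(A,B)$ controllable and $\varphi$ polynomial. This class contains both polynomial benchmarks of Han and Yang. It also contains the Euler discretizations of the forced Duffing and Van der Pol oscillators.

**Theorem 7 (Forced linearization).** For (3), $\lambda(\pi)=1$ if and only if $\varphi+\Phi^\top\theta$ is affine.

Suppose also that $\gamma<1$ and that the closed set $\Pi$ contains a policy whose closed loop is affine with spectral radius below one. Then every limit point of optimal policies cancels all nonlinear terms of $\varphi$, introduces no others, and is best among the policies in $\Pi$ that do so.

**Analysis.** Once the features can cancel $\varphi$ and represent affine feedback, adding more polynomial features cannot improve the limiting optimal cost. For a linear plant, the nonlinear coefficients of the optimal policy tend to zero even when the cost is not quadratic.

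## 5. Discussion and Conclusions

The exact objective of a polynomial system carries an implicit algebraic constraint. At long horizons it first requires zero entropy, and then optimizes the reward within that constraint. On the cubic benchmark, rare trajectories already dominate the cost of the HJB feedback at $T=5$. Exact and Monte Carlo evaluation can therefore give different answers about which policy is good.

Three limits of these results remain:

- Theorem 3 concerns the gradient estimate at the optimum. It does not describe a whole training run.
- Zero entropy is necessary for finite cost, but it is not sufficient, as unstable linear loops show.
- When all policies have positive entropy, Theorem 5 ranks any two fixed policies of different entropy. We have not shown that the optimizers then approach the minimal entropy. A version of Theorem 5 that is locally uniform in $\pi$ would address this.

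## Appendix A. Related Work

**Polynomial feedback and rare divergence.** Kunisch and Vásquez-Varas (2023) study the learning of polynomial feedback laws. Corbin and Kramer (2026) observe that high-degree feedback can diverge outside a local region. The instability of scalar polynomial autoregressions under unbounded noise is classical (Chan and Tong, 1994).

For Euler schemes, moments can diverge (Hutzenthaler, Jentzen and Kloeden, 2011) while Monte Carlo averages converge (Hutzenthaler and Jentzen, 2011). Section 2 uses this rare-event mechanism at a policy that is itself optimized against the rare events.

**Degree growth and escape rates.** Green functions relate degrees to complex escape rates for algebraically stable maps (Sibony, 1999) and for classes of planar polynomial maps (Favre and Jonsson, 2011).

Lemma 4 is modelled on the recursive inequalities of Xie (2024), obtained by intersection theory for a single dominant map. Matsuzawa and Xie (2024) used them to construct algebraic points whose heights grow at nearly the dynamical degree. This is the closest predecessor of Theorem 5 that we know.

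Heights sum over all absolute values, so the product formula removes a term such as $\log|Q|$. Here there is one absolute value and the coefficients are arbitrary reals, so that term must be controlled analytically. We also need noise-dependent and possibly non-dominant maps. For this we derive the inequality by dimension counting, using the argument of Petridis (2012) in the linear form due to Lecouvey (2014).

Throughout the proofs, $K$ denotes a constant independent of time indices and the horizon. Its value may change between occurrences.

## Appendix B. Proofs of Lemmas 1 and 2

**Lemma 1.** Each $C_T$ is continuous, and $C_T$ increases with $T$. By (1),

$$
C_1\ge c_0\bigl(\mathbb E\|\Phi(s_0)^\top\theta\|^2+\|\sigma\|^2\bigr)-c_1,
$$

which is coercive. Thus minimizers exist. They are bounded because $C_1(\pi_T)\le C_T(\pi_T)\le\inf_\Pi C_\infty$.

If $\pi_{T_j}\to\pi$, then $C_t(\pi)=\lim_jC_t(\pi_{T_j})\le\inf_\Pi C_\infty$ for each $t$. Let $t\to\infty$. ∎

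**Lemma 2.** Put $u=h(\theta_2-1)$ and fix the noise. If $u\ne0$, then $s_T^3$ is a polynomial in $s_0$ of degree $D$ with leading coefficient $u^{(D-3)/2}$. Projection onto the $D$-th Hermite polynomial gives $\mathbb E_{s_0}s_T^6\ge|u|^{D-3}D!\,\Sigma_0^D$. ∎

## Appendix C. Proof of Theorem 3

Write $f=1+h\theta_1$ and $u=h(\theta_2-1)$, so that $s_{t+1}=fs_t+us_t^3+h\varepsilon_t$. Write $\ell_t=c(s_{t+1},a_t)$.

**Step 1: location.** The policy with $f=1/2$ and $u=0$ has finite cost, so Lemma 1 applies. Lemma 2 and $D!\ge(D/e)^D$ give $|u|\le(e+o(1))/(D\Sigma_0)$ at the optimum. This proves (i).

**Step 2: every limit point has $0<f<1$.** A limit point minimizes $C_\infty(\theta_1,1)$. Up to an additive constant, this equals

$$
\sum_t\gamma^t\bigl(18.75v_{t+1}^3+\theta_1^2v_t+6\theta_1v_t^2+15v_t^3\bigr),
\qquad v_{t+1}=f^2v_t+h^2\sigma^2,\quad v_0=0.1 .
$$

Put $S=0.1+\gamma h^2\sigma^2/(1-\gamma)$, so that $\sum_t\gamma^tv_t=S/(1-\gamma f^2)$ when finite.

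If $f\le0$, then $\theta_1\le-20$. Each bracket is at least $0.4\theta_1^2v_t\ge160v_t$, so the sum is at least $160S$. At $f=1/2$ we have $v_{t+1}\le v_t\le0.1$, and each bracket is at most $101v_t$. The sum is then below $135S$, which excludes $f\le0$.

The sum increases on $\theta_1\ge0$ and has positive derivative at $\theta_1=0$. This excludes $f\ge1$.

**Step 3: the termwise gradient at a limit point.** For $i=1,3$, define

$$
g_i=\sigma^{-2}\sum_t\gamma^t\sum_{j\le t}\mathbb E[\ell_ts_j^i\varepsilon_j].
$$

Along $u=0$, these series converge absolutely and locally uniformly in $f\in(0,1)$. Hence $g_1=\frac{d}{d\theta_1}C_\infty(\theta_1,1)=0$.

Let $V$ be the cost-to-go, let $Y(x)=1.25x^6+\gamma V(x)$, and let $\nu=\sum_j\gamma^j\operatorname{Law}(s_j)$. The Markov property and Gaussian integration by parts give

$$
g_i=\int s^iH(s)\,d\nu,\qquad H(s)=2(\theta_1s+s^3)+h\,\mathbb E\,Y'(fs+h\varepsilon).
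$$

The function $V$ is an even sextic with positive leading coefficient. Its quartic coefficient is at least $2\theta_1/(1-\gamma f^4)$, since the sixth-power costs contribute nonnegatively. Thus $H=H_1s+H_3s^3+H_5s^5$, where $H_5>0$ and

$$
H_3\ge2-\frac{8\gamma f^3(1-f)}{1-\gamma f^4}\ge2-\frac{8f^3}{1+f+f^2+f^3}>0 .
$$

So $H(s)/s$ is strictly increasing in $s^2$. Its integral against $s^2\,d\nu$ is $g_1=0$. Chebyshev's association inequality gives $g_3>0$.

**Step 4: typical rollouts.** For large $T$, the optimal $f$ lies in $(0,f_+]$ for some fixed $f_+<1$. Choose $\bar f\in(f_+,1)$ and define

$$
z_0=|s_0|,\qquad z_{t+1}=\bar fz_t+h|\varepsilon_t|.
$$

Each moment of $z_t$ is bounded uniformly in $t$.

Let $\mathcal E$ be the event that $|s_0|$ and all $|\varepsilon_t|$, $t<T$, are at most $\eta3^{T/2}$. Then

$$
\mathbb P(\mathcal E^c)\le2(T+1)\exp(-\eta^23^T/2).
$$

On $\mathcal E$ we have $z_t\le\eta3^{T/2}/(1-\bar f)$. By (i), a small fixed $\eta$ ensures $|u|z_t^2\le\bar f-f_+$. Induction gives $|s_t|\le z_t$ on $\mathcal E$, and therefore $\mathbb E[\widehat G^2\mathbf 1_{\mathcal E}]\le KT^2$.

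In $\mathbb E[\widehat G\mathbf 1_{\mathcal E}]$, the terms $\ell_ts_j^3\varepsilon_j$ with $j>t$ vanish by the symmetry $\varepsilon_j\mapsto-\varepsilon_j$. By dominated convergence, this expectation tends to $-g_3<0$ along any subsequence on which $\theta^{(T)}$ converges. Hence it is at most $-2\kappa_0$ for some $\kappa_0>0$ and all large $T$.

Optimality gives $\mathbb E\widehat G=0$, so $\mathbb E[\widehat G\mathbf 1_{\mathcal E^c}]\ge2\kappa_0$. Cauchy–Schwarz yields $\operatorname{Var}\widehat G\ge4\kappa_0^2/\mathbb P(\mathcal E^c)$. This proves (ii) with $\kappa=\min(\kappa_0,\eta^2/4)$.

For (iii), all $N$ rollouts lie in $\mathcal E$ with probability tending to one. The mean of their copies of $\widehat G\mathbf 1_{\mathcal E}$ has variance at most $KT^2/N\to0$. ∎

## Appendix D. Proof of Lemma 4

The product of two subspaces of an algebra means the span of the products of their elements.

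**Lemma 8 (Petridis; Lecouvey).** Nonzero finite-dimensional subspaces $\mathcal A,\mathcal B,\mathcal C$ of an integral domain over a field satisfy

$$
\dim(\mathcal{AC})\,\dim\mathcal B\le\dim(\mathcal{AB})\,\dim(\mathcal{BC}).
$$

*Proof.* Choose a nonzero subspace $X\subset\mathcal B$ minimizing $\varrho=\dim(X\mathcal A)/\dim X$. Let $\mathcal C_j$ be the span of the first $j$ elements of a basis $(e_j)$ of $\mathcal C$. Put $X_j=\{x\in X:xe_j\in X\mathcal C_{j-1}\}$.

Passing from $j-1$ to $j$ increases $\dim(X\mathcal C_j)$ by $\dim X-\dim X_j$. It increases $\dim(X\mathcal A\mathcal C_j)$ by at most

$$
\dim(X\mathcal A)-\dim(X_j\mathcal A)\le\varrho(\dim X-\dim X_j).
$$

Summing gives $\dim(\mathcal{AC})\le\dim(X\mathcal{AC})\le\varrho\dim(X\mathcal C)$. Finally, $\varrho\le\dim(\mathcal{AB})/\dim\mathcal B$ and $X\mathcal C\subset\mathcal{BC}$. ∎

We also use the bigraded Hilbert polynomial (van der Waerden, 1928). *Let $x,y$ be finite tuples generating a field extension of transcendence degree $k$. Consider the span of the monomials of degree at most $p$ in $x$ and at most $q$ in $y$. For all large $p$ and $q$, its dimension is a polynomial in $(p,q)$ of total degree $k$, whose degree-$k$ coefficients are nonnegative.*

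**Step 1: time invariance.** Work over $\mathbb F=\mathbb R(\xi_0,\xi_1,\dots)$, so that $s_t\in\mathbb F[s_0]^n$. The transcendence degree of $\mathbb F(s_t)$ is the generic rank of $\partial s_t/\partial s_0$. It is nonincreasing, so it equals a constant $k$ for $t\ge t_0$. Since $\lambda>1$, we have $k\ge1$.

Let $V_t(p)$ be the span of the monomials of degree at most $p$ in $s_t$. We claim that $\dim V_j(p)V_{j+t}(q)$ does not depend on $j\ge t_0$.

To see this, start a trajectory $s'$ from an indeterminate point, using the noise from time $j-t_0$ onward. Substituting $s_{j-t_0}$ for that point maps $\mathbb F[s'_{t_0}]$ onto $\mathbb F[s_j]$. Both are finitely generated domains of dimension $k$, so this map is an isomorphism. It sends $s'_{t_0+t}$ to $s_{j+t}$. Renaming noise variables preserves dimensions, which proves the claim.

Consequently, for real $p,q>0$,

$$
v_t(p,q):=\lim_{N\to\infty}N^{-k}\dim V_j(Np)V_{j+t}(Nq)=\sum_{i=0}^k\delta_{t,i}\,p^{k-i}q^i,
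\qquad\delta_{t,i}\ge0 .
$$

Also $\dim V_j(p)\sim\delta p^k$ for some $\delta>0$. Set $W_t(q)=2^kv_t(1,q)/\delta\ge1$.

**Step 2: a piecewise affine exponent.** Apply Lemma 8 with

$$
\mathcal A=V_j(N)V_{j+t}(Nq),\qquad\mathcal B=V_{j+t}(Nq),\qquad\mathcal C=V_{j+t+t'}(Nqq').
$$

This gives

$$
\limsup_NN^{-k}\dim(\mathcal{AC})\le\frac{v_t(1,2q)\,v_{t'}(q,qq')}{\delta q^k}\le2^{-k}\delta\,W_t(q)W_{t'}(q'). \tag{4}
$$

Since $\mathcal{AC}\supset V_j(N)\mathcal C$, we obtain $W_{t+t'}(qq')\le W_t(q)W_{t'}(q')$. By Fekete's lemma,

$$
\psi(x)=\lim_tt^{-1}\log W_t(e^{-xt})
$$

exists and is finite for every real $x$.

Up to $O(1/t)$, the expression under the limit is $\max_i(t^{-1}\log\delta_{t,i}-ix)$. The intercepts are bounded above, as $x=0$ shows. Pass to a subsequence on which they converge in $[-\infty,\infty)$. Then $\psi$ is a maximum of finitely many affine functions.

Exclude the finitely many $\mu$ for which $\log\mu$ is a breakpoint. Choose $\eta>0$ such that $\psi$ is affine on $[\log\mu-\eta,\log\mu+\eta]$. Put $q=e^{\eta L}/\alpha$ and $q'=e^{-\eta L}/\alpha$. Affinity gives

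$$
\frac{W_L(q)W_L(q')}{W_{2L}(qq')}=e^{o(L)}.
$$

Let $\Gamma$ be the least integer exceeding this ratio. Take $L\ge t_0$ large enough that $e^{\eta L}\ge4n\Gamma$.

**Step 3: an algebraic relation.** Let $\mathcal U=V_L(N)V_{3L}(N\alpha^{-2})$ and $b=\lfloor Nq/\Gamma\rfloor$. By (4), we can fix $N$ so large that

$$
\dim\bigl(\mathcal U\,V_{2L}(Nq)\bigr)\le\Gamma\dim\mathcal U,\qquad b\ge Nq/(2\Gamma).
$$

For each coordinate $y$ of $s_{2L}$, the map

$$
\mathcal U^{\Gamma+1}\to\mathcal U\,V_{2L}(Nq),\qquad(Q_l)\mapsto\sum_{l=0}^{\Gamma}Q_l\,y^{lb},
$$

therefore has a nonzero kernel. All these spaces are defined over $\mathbb R(\bar\xi)$. After clearing denominators, we obtain a relation whose coefficients are polynomial in $\bar\xi$.

Let $Q_{l^*}$ be the last nonzero coefficient of this relation, and fix $\bar\xi$. When $|y|\ge1$, the relation gives $|Q_{l^*}||y|^b\le\sum_{l<l^*}|Q_l|$. Hence, whatever the size of $y$,

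$$
|Q_{l^*}|\,\langle y\rangle^b\le K\langle s_L\rangle^N\langle s_{3L}\rangle^{N/\alpha^2}.
$$

Multiply over the $n$ coordinates, and let $Q$ be the product of the polynomials $Q_{l^*}$. It is nonzero, and it is a polynomial in $(s_L,\bar\xi)$ because $s_{3L}$ is.

Take logarithms and multiply by $\beta=\alpha^2/(nN)$. The coefficient of $\log\langle s_{2L}\rangle\ge0$ is

$$
\beta b\ge\frac{\alpha e^{\eta L}}{2n\Gamma}\ge2\alpha .
$$

This proves (2). ∎

## Appendix E. Proofs of Theorems 5 and 6

We first bound complex values of a polynomial by its Gaussian second moment. It is essential that the loss involves $\sqrt D$ rather than $D$.

**Lemma 9.** Let $p$ be a polynomial of degree at most $D$, where $D\ge1$, and let $\xi\sim\mathcal N(0,I_N)$. For every $z\in\mathbb C^N$,

$$
|p(z)|^2\le\mathbb E|p(\xi)|^2\,\exp\bigl(\sqrt D\,(1+N+2\|z\|^2)\bigr).
$$

*Proof.* For the orthonormal Hermite polynomials $H_a$ and $0<r<1$, Mehler's formula reads

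$$
\sum_ar^{|a|}|H_a(z)|^2=(1-r^2)^{-N/2}\exp\Bigl(\frac{r\|\operatorname{Re}z\|^2}{1+r}+\frac{r\|\operatorname{Im}z\|^2}{1-r}\Bigr).
$$

By Cauchy–Schwarz, $|p(z)|^2$ is at most $r^{-D}\,\mathbb E|p(\xi)|^2$ times this sum. Take $r=e^{-1/\sqrt D}$ and use $1-r\ge1/(2\sqrt D)$. ∎

### Upper bound in Theorem 5

Fix $\lambda_+>\lambda$ and $l$ with $d_l<\lambda_+^l$. Let $M=1+\log\langle(s_0,\xi_0,\dots,\xi_{t-1})\rangle$, with complex arguments allowed. For $j+l\le t$,

$$
\log\langle s_{j+l}\rangle\le d_l\log\langle s_j\rangle+KM .
$$

Iterating gives

$$
\log\langle s_t\rangle\le K\lambda_+^tM. \tag{5}
$$

In particular, $s_t$ has total degree at most $K\lambda_+^t$. Gaussian moments of order $D$ are at most $(KD)^D$, so (5) also gives $C_T\le\exp(KT\lambda_+^T)$. Let $\lambda_+\downarrow\lambda$.

### Lower bound in Theorem 5

There is nothing to prove if $\lambda=1$. Otherwise, fix $\vartheta\in(0,1/4]$ and choose $\mu$ allowed by Lemma 4 with

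$$
\mu<\lambda<\lambda_+:=\mu^{1+\vartheta/2}.
$$

Take $L\ge t_0$, with $t_0$ and $k$ as in Appendix D, large enough that Lemma 4 holds and

$$
\Lambda:=\alpha^3\ge4,\qquad d_{2L}>\alpha d_L .
$$

**Step 1: periodic noise.** Choose real noise blocks $\zeta_0,\zeta_1,\zeta_2$ of length $L$, indexed modulo $3$. Let $F_i$ be the $L$-step map with noise $\zeta_i$, and put $Q_i=Q(\cdot,\zeta_i,\zeta_{i+1},\zeta_{i+2})$. By avoiding finitely many proper algebraic sets, we can arrange that:

- $F_i$ and $F_{i+1}F_i$ have generic rank $k$ for every $i$;
- $Q_i\circ F_i\not\equiv0$ for every $i$;
- $\deg(F_1F_0)=d_{2L}$.

Let $X_i$ be the Zariski closure of $F_i(\mathbb C^n)$. It is irreducible of dimension $k$, and $F_{i+1}(X_i)$ is dense in $X_{i+1}$. Hence, for $j\ge1$, the map $z\mapsto z_j:=F_{j-1}\cdots F_0(z)$ has dense image in $X_{j-1}$. In particular, $Q_{j-1}(z_j)\not\equiv0$.

Set $\Psi=F_2F_1F_0$ and $w(z)=\log\langle z_2\rangle-\alpha\log\langle z_1\rangle$. Three applications of (2) give $w(\Psi z)\ge\Lambda w(z)+g(z)$, where

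$$
g(z)=\beta\bigl(\alpha^2\log|Q_0(z_1)|+\alpha\log|Q_1(z_2)|+\log|Q_2(z_3)|\bigr)-K .
$$

Therefore

$$
w(\Psi^tz)\ge\Lambda^t\bigl(w(z)+U_t(z)\bigr),\qquad U_t(z)=\sum_{j<t}\Lambda^{-j-1}g(\Psi^jz). \tag{6}
$$

Each $U_t$ is plurisubharmonic and finite on a nonempty Zariski-open set. It depends on $z$ only through $F_0(z)$.

**Step 2: a recursion for the accumulated error.** The compact sets

$$
E_r=\{z:\|z\|\le r,\ g(z)\ge-r\},\qquad r\in\mathbb N,
$$

exhaust a nonempty Zariski-open set. The image of that set under $F_0\Psi$ is dense in $X_0$ and constructible, by Chevalley's theorem. It therefore contains a nonempty Zariski-open subset of $X_0$.

Thus the closed sets $F_0^{-1}(F_0\Psi(E_r))$ cover a nonempty open subset of $\mathbb C^n$. By Baire's theorem, one of them contains a closed ball $B_{\rho_0}$. Fix this $r$. Using concentric balls, choose $\rho_1>\rho_0$ with $E_r\subset B_{\rho_1}$. Put

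$$
\rho_2=\rho_1^2/\rho_0,\qquad M_t(\rho)=\max_{B_\rho}U_t .
$$

For each $z\in B_{\rho_0}$ there is $z'\in E_r$ with $F_0\Psi z'=F_0z$. Then $U_{t+1}(z')=\Lambda^{-1}(g(z')+U_t(z))$, so

$$
M_{t+1}(\rho_1)\ge\Lambda^{-1}\bigl(M_t(\rho_0)-r\bigr).
$$

By Hadamard's three-circles theorem, $M_t$ is convex in $\log\rho$. Hence $M_t(\rho_0)\ge2M_t(\rho_1)-M_t(\rho_2)$. With $x_t=\max(0,-M_t(\rho_1))$ and $y_t=\max(0,M_t(\rho_2))$, we obtain

$$
x_{t+1}\le\Lambda^{-1/2}x_t+y_t+r,\qquad x_0=0. \tag{7}
$$

By (5), $g(\Psi^jz)\le K\lambda_+^{3Lj}=K\Lambda^{(1+\vartheta/2)j}$ on $B_{\rho_2}$. So $y_t\le K\Lambda^{\vartheta t/2}$, and (7) gives

$$
x_t\le K\Lambda^{\vartheta t/2}. \tag{8}
$$

**Step 3: fast escape from a bounded set.** We claim that there is a bounded set $\mathcal Z\subset\mathbb C^n$ with the following property. For every integer $I\ge1$, some $z\in\mathcal Z$ and some integer $t\in[\lfloor(1-\vartheta)I\rfloor,I]$ satisfy

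$$
w(z)+U_t(z)\ge1. \tag{9}
$$

Let $K_0=1+\max_{B_{\rho_2}}|w|$. If $y_t\ge K_0$ somewhere in this time window, a point of $B_{\rho_2}$ satisfies (9).

Otherwise, iterate (7) across the window, whose length is at least $\vartheta I$. By (8),

$$
x_I\le K+2(K_0+r)=:K_1,
$$

independently of $I$. So some $z^*\in B_{\rho_1}$ has $U_I(z^*)\ge-K_1$.

Choose $v$ at which the leading form of $F_1F_0$ is nonzero. Uniformly over $z^*\in B_{\rho_1}$ and complex $\tau$ of large modulus,

$$
w(z^*+\tau v)\ge(d_{2L}-\alpha d_L)\log|\tau|-K .
$$

Fix a radius $|\tau|=R$, independent of $I$, at which this is at least $K_1+1$. By the maximum principle, $U_I(z^*+\tau v)\ge-K_1$ somewhere on that circle. This proves the claim.

**Step 4: Gaussian moments.** For large $T$, apply the claim with $I=\lfloor T/(3L)\rfloor-1$. Start at the resulting $z\in\mathcal Z$ and use the periodic noise. At time $j=(3t+2)L\le T$, (6) and (9) give

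$$
\log\langle s_j\rangle\ge w(\Psi^tz)\ge\Lambda^t\ge K^{-1}\mu^{(1-\vartheta)T}.
$$

View $s_j$ as a polynomial in the standard Gaussian variables $(\Sigma_0^{-1/2}s_0,\xi_0,\dots,\xi_{j-1})$. There are $O(T)$ variables, and our evaluation point has squared norm $O(T)$. By (5), the degree is at most $K\lambda_+^T$. Lemma 9 yields

$$
\log\mathbb E\|s_j\|^2\ge K^{-1}\mu^{(1-\vartheta)T}-KT\lambda_+^{T/2}.
$$

The first term dominates, because $(1+\vartheta/2)/2<1-\vartheta$. By (1) and $c\ge0$,

$$
C_T\ge\gamma^T\bigl(c_0\,\mathbb E\|s_j\|^2-c_1\bigr).
$$

Hence $\liminf_T(\log C_T)^{1/T}\ge\mu^{1-\vartheta}$. Letting $\vartheta\downarrow0$, which forces $\mu\to\lambda$, completes the proof. ∎

### Proof of Theorem 6

By Theorem 5, $C_\infty(\pi)<\infty$ implies $\lambda(\pi)=1$. Part (i) now follows from Lemma 1.

For (ii), suppose the increasing sequence $\min_\Pi C_T$ were bounded. The compactness argument of Lemma 1 would give a policy in $\Pi$ with $C_\infty<\infty$, and hence with $\lambda=1$. ∎

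## Appendix F. Proof of Theorem 7

An affine closed loop has $\lambda=1$. Conversely, suppose $\varphi+\Phi^\top\theta$ is not affine. Setting the noise to zero cannot increase degrees, so it suffices to treat $\sigma=0$.

In controllable canonical coordinates, the closed loop is a recurrence

$$
y_{t+n}=p(y_t,\dots,y_{t+n-1}),\qquad\deg p\ge2,
$$

with indeterminate initial values $y_1,\dots,y_n$.

Give $y_i$ the weight $\omega^{i-1}$, and let $E(\omega)$ be the weighted degree of $p$. This function is continuous, with $E(1)\ge2$ and $E(\omega)\le\omega^{n-1}\deg p$ for $\omega\ge1$. Hence $E(\omega)=\omega^n$ for some $\omega>1$.

Let $\hat p$ be the top weighted part of $p$, and let $\hat y_t$ solve the recurrence defined by $\hat p$ from the same initial values. Let $y_j$ be the first variable on which $\hat p$ depends. The map

$$
(y_j,\dots,y_n)\mapsto(y_{j+1},\dots,y_n,\hat p)
$$

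has Jacobian determinant $\pm\partial\hat p/\partial y_j\not\equiv0$. All its iterates are therefore dominant, so no $\hat y_t$ is the zero polynomial.

By induction, $\hat y_t$ is the top weighted part of $y_t$ and has weight $\omega^{t-1}$. The ordinary degree of $y_t$ is thus at least $\omega^{t-n}$, and $\lambda\ge\omega>1$.

Finally, a stable affine closed loop has uniformly bounded moments of each order, so its cost is finite when $\gamma<1$. The second assertion follows from Theorem 6(i). ∎
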